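# A Short Proof of the Path Theorem for Differential Semblance Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Differential Semblance Optimization (DSO) replaces a constrained least–squares problem of reflection seismology by a family of penalized problems. Gockenbach analyzed the method when a certain dual objective function has a single, nondegenerate stationary point. He showed that, for nearly exact data and a suitable small penalty parameter, the DSO objective function also has a single stationary point. For more regular data, this point lies on a continuous path of minimizers ending at a least–squares solution.

We give a short proof of this theorem. The setting is his: finitely many nonlinear parameters ranging over a compact set, an elliptic normal operator, and a calculus of operator orders, read locally uniformly in the parameters. The proof needs no convergence rates and no third derivatives. It dispenses with the three range conditions of the original argument and with the assumption that the DSO objective function is smooth.

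## 1 Introduction

In seismic velocity inversion, the predicted data often have the form $A(x)y$. The velocity model $x$ enters nonlinearly, while the source or reflectivity $y$ enters linearly and must satisfy a linear constraint $Wy=0$. Given data $d$, the Output Least–Squares (OLS) method minimizes

$$J_\infty(x,d)=\min\left\{\|A(x)y-d\|^2 : Wy=0\right\}$$

over $x$. This function tends to have many spurious local minima. DSO, due to Symes (see [7], [10]), minimizes instead

$$J_r(x,d)=\min_y\left\{\|A(x)y-d\|^2+r^2\|Wy\|^2\right\},\qquad 0<r<\infty .$$

Gockenbach [3] explained the success of DSO by means of the dual objective function

$$J_0(x)=\|Wy_0(x)\|^2,\qquad A(x)y_0(x)=d^*,$$

where $d^*$ denotes exact data generated by a model $x^*$. Suppose that $x^*$ is the only stationary point of $J_0$ in a compact neighborhood $K$, and that it is nondegenerate. Under structural assumptions on $A$ and $W$, and several range conditions, his main result ([3], Theorems 21, 23 and 25) is as follows.

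- For a suitable small $r$ and all $d$ near $d^*$, the function $J_r(\cdot,d)$ has exactly one stationary point in $K$, and it is a minimizer.
- For any $r_0>0$, and regular data $d$ near $d^*$ in a stronger norm, there is a continuous path of minimizers $x_r(d)$, $r\ge r_0$, converging as $r\uparrow\infty$ to the minimizer of $J_\infty(\cdot,d)$ near $x^*$.

The first statement is obtained in [3] from $C^2$ convergence of $J_r/r^2$ to $J_0$ at the rate $r^2$. The second comes from a uniform implicit function theorem. This calls for bounds on third derivatives, which in turn come from $O(r^{-2})$ convergence of the inner minimizers in a fourth–order norm.

Two observations replace these estimates. First, $J_r$ depends on $x$ only through $A^TA$ and $A^Td$. For regular $d$ both can be differentiated twice, and neither involves $r$. Thus $r=\infty$ can be treated like any other value, and uniformity in $r$ follows from the compactness of $[r_0,\infty]$. Second, for exact data,

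$$\left|r^{-2}\nabla J_r-\nabla J_0\right|\le \eta(r)\sqrt{J_0},\qquad \eta(r)\to0\ \text{ as } r\downarrow 0 .$$

Since $\sqrt{J_0}\le \text{const}\,|\nabla J_0|$, the *relative* error in the gradient is small throughout $K$. Convergence of the Hessians as $r\downarrow0$ is therefore not needed.

Several ingredients are borrowed. The framework, the dual problem, the identities (5.1), (5.4) and (5.6), and the use of monotonicity in $r$ all come from [3], in different notation. Formulas (5.2) and (5.3) are of the usual variable projection type [5]. Lemma 3 uses the spectral argument familiar from Tikhonov regularization [2].

Among related results, Aravkin, Drusvyatskiy and van Leeuwen [1] bound a reduced Hessian independently of the penalty parameter, in finite dimensions and with an invertible constraint operator. Stolk and Symes [6] relate the smoothness of semblance functionals to repeated commutators. Symes locates the stationary points for an explicit transmission problem in [8], and discusses limits of penalty functions for a coercive forward map in [9]. The dual approach is also the subject of the article [4], which we have not consulted; our comparisons are with [3].

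Section 2 gives an example, and Section 3 lists the assumptions. Section 4 treats the minimization over $y$. Section 5 treats the minimization over $x$ and ends with the main result, Theorem 3. In Section 6 we compare it with the statements in [3]. No result of [3] is used in the proofs.

## 2 A simple example

The following periodic variant of the plane wave detection problem ([3], [7]) shows the structure to be assumed. Models and data are functions of $(h,t)\in(\mathbb R/2\pi\mathbb Z)^2$ with mean zero in $t$, measured in Sobolev norms. For $x\in\mathbb R$, let

$$A(x)y(h,t)=\frac{\partial y}{\partial t}(h,t+x\sin h),\qquad W=\frac{\partial}{\partial h}.$$

As an operator from $H^1$ to $L^2$, $A(x)$ is not even norm continuous in $x$. On smooth functions, however, its derivative is $A(x)Q$, where $Q=\sin h\,\partial_t$ is antisymmetric. The operator $A^TA=-\partial_t^2$ does not depend on $x$, and $A^TA+W^TW=-\Delta$ is elliptic.

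If $d^*$ is generated by $x^*$ and a nonzero waveform $u(t)$ in $H^1$, then

$$y_0(x)=u\big(t+(x^*-x)\sin h\big),\qquad J_0(x)=\pi\|u'\|_{L^2}^2\,(x-x^*)^2 .$$

## 3 Abstract formulation

### 3.1 Hilbert spaces and operators

Let $Y_k$, $k\in\mathbb Z$, be real Hilbert spaces with continuous inclusions $Y_{k+1}\subset Y_k$. For $k>0$, the space $Y_k$ is dense in $Y_0$, its dual under the $Y_0$ pairing is $Y_{-k}$, and $Y_0$ is dense in $Y_{-k}$. The data spaces $D_k$ have the same properties. In either scale we write $\|\cdot\|_k$ for the norms and $\langle\cdot,\cdot\rangle$ for the pairing.

As in [3], operators carry an order that behaves like the order of a differential operator.

- An operator of order $k$ maps the space of index $j$ boundedly into the space of index $j-k$, for every $j$.
- Sums and transposes preserve order, and orders add under composition.
- The commutator of operators of orders $k$ and $l$ on the scale $Y$ has order $k+l-1$.

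For operators depending on $x$, all these bounds are understood to be locally uniform in $x$.

### 3.2 Assumptions on the forward map

The variable $x$ ranges over an open set $U\subset\mathbb R^p$, and $\partial_i=\partial/\partial x_i$. In the definitions of $J_r$, $J_\infty$ and $J_0$, we take $y\in Y_1$, $d\in D_0$, and the norms $\|\cdot\|_0$. Put

$$G=A^TA,\qquad M=W^TW,\qquad N_r=G+r^2M,\qquad b=A^Td .$$

We assume the following.

**(H1)** $A(x):Y_1\to D_0$ is injective. Both $A(x)$ and $W:Y_1\to Y_0$ have order 1.

**(H2)** There are $C^1$ maps $Q_i:U\to\mathcal L(Y_1,Y_0)$ and an integer $n$ such that, for each $y\in Y_n$, the map $x\mapsto A(x)y\in D_0$ is $C^1$, with $\partial_i(Ay)=AQ_iy$. We may take $n\ge2$.

**(H3)** The operators $Q_i$ and $\partial_jQ_i$ have order 1, and their symmetric parts have order 0.

**(H4)** There is $a>0$ such that $\|N_1(x)y\|_{k-2}\ge a^{-1}\|y\|_k$ for all $x\in U$, $k\in\mathbb Z$ and $y\in Y_k$.

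These are taken from Assumptions (B1)–(B9) of [3], with two tacit points made explicit. Locally uniform bounds are used there in the proofs of Theorems 18–20 and 23, and the order conditions on $\partial_jQ_i$ are used in Theorem 14.

Commutators will enter through one operation only:

$$\Gamma_iT=Q_i^TT+TQ_i=(Q_i+Q_i^T)T+[T,Q_i].$$

By the second expression and (H3), *if $T$ has order 2, then so does $\Gamma_iT$*. The same holds for the operation $\Gamma_{ij}$ defined with $\partial_jQ_i$ in place of $Q_i$. We apply this rule to $G$ as well as to $M$. (In Section 2 and in the examples of [3], $\Gamma_iG=\Gamma_{ij}G=0$.) We write

$$L_i=\Gamma_iM .$$

### 3.3 Assumptions on the dual problem

Let $K\subset U$ be compact, and let $x^*$ be an interior point of $K$.

**(H5)** $d^*=A(x^*)y^*$ for some $y^*\in Y_1$ with $Wy^*=0$.

**(H6)** $J_0$ is defined and continuous on $K$. It is twice differentiable at $x^*$ with positive definite Hessian, and $\nabla J_0\ne0$ on $K\setminus\{x^*\}$.

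These follow from Assumptions (C1)–(C4) of [3]. Theorem 2 will show that, on any open set where $J_0$ is defined and continuous, its gradient is the vector $g$ with components

$$g_i(x)=-\langle L_i(x)y_0(x),y_0(x)\rangle . \tag{3.1}$$

At boundary points of $K$, the symbol $\nabla J_0$ means $g$. This is the formal derivative used in Theorems 15 and 18 of [3].

## 4 Analysis of the inner problem

From now on (H1)–(H4) are in force.

### 4.1 Preliminaries

**Lemma 1** *For $y\in Y_1$ we have $\langle N_1y,y\rangle\ge a^{-1}\|y\|_1^2$. For each $k\ge1$, the map $N_1(x):Y_k\to Y_{k-2}$ is an isomorphism, and $Y_k$ is dense in $Y_1$.*

**Proof:** Under the Riesz identification of $Y_{-1}$ with $Y_1$, the operator $N_1$ is self–adjoint and nonnegative. By (H4) its spectrum lies in $[a^{-1},\infty)$, which gives the inequality.

By (H4) again, $N_1:Y_k\to Y_{k-2}$ is injective with closed range. Its adjoint agrees with $N_1:Y_{2-k}\to Y_{-k}$ on the dense subspace $Y_1$, hence everywhere. The adjoint is thus injective, so the range is all of $Y_{k-2}$. Finally, $Y_k$ is dense in $Y_1$ because $N_1Y_k=Y_{k-2}$ is dense in $N_1Y_1=Y_{-1}$. □

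If $T$ is symmetric and of order 2, then

$$\langle(\Gamma_iT)u,v\rangle=\langle Tu,Q_iv\rangle+\langle Tv,Q_iu\rangle\qquad(u,v\in Y_2). \tag{4.1}$$

By density, $\Gamma_iT$ is symmetric on $Y_1$.

Call a family of vectors $f(x)$ or of operators $T(x)$ *weakly $C^k$* if all the functions $\langle f(x),v\rangle$ or $\langle T(x)u,v\rangle$ are $C^k$, with derivatives represented by locally bounded families. We use three elementary facts.

- If the family and its proposed derivatives are locally bounded, it suffices to test with $u,v$ in a dense subspace. This follows from locally uniform convergence.
- A weakly $C^1$ family is locally Lipschitz in norm, and a weakly $C^2$ family is $C^1$ in norm. This follows from Taylor's theorem.
- Pairing a weakly $C^1$ family with vectors that are $C^1$ in norm gives a $C^1$ function, and the product rule holds.

**Lemma 2** *In $\mathcal L(Y_1,Y_{-1})$, the family $L_i$ is weakly $C^1$, and $G$ is weakly $C^2$ with $\partial_iG=\Gamma_iG$. If $d\in D_2$, then $b$ is weakly $C^2$ in $Y_{-1}$, with $\partial_ib=Q_i^Tb$. The derivatives of $b$ of order at most two are locally bounded by $\mathrm{const}\,\|d\|_2$.*

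**Proof:** Let $u,v\in Y_n$. Applying (H2) to $\langle d,Av\rangle$ and $\langle Au,Av\rangle$ gives

$$\partial_i\langle b,v\rangle=\langle b,Q_iv\rangle,\qquad \partial_i\langle Gu,v\rangle=\langle Gu,Q_iv\rangle+\langle Gv,Q_iu\rangle . \tag{4.2}$$

The vectors $b$, $Q_i^Tb$, $Gu$ and $(\Gamma_iG)u$ are locally bounded in $Y_0$. So $b$ and $Gu$ are weakly $C^1$ in $Y_0$, with derivatives $Q_i^Tb$ and $(\Gamma_iG)u$. Since $Q_iu$ and $Q_iv$ are $C^1$ in the norm of $Y_0$, we may differentiate (4.2), and also (4.1) with $T=M$. Tested on $Y_n$, the results are

$$\partial_j\partial_ib=Q_i^TQ_j^Tb+(\partial_jQ_i)^Tb,\qquad \partial_j\partial_iG=\Gamma_i\Gamma_jG+\Gamma_{ij}G,\qquad \partial_jL_i=\Gamma_{ij}M .$$

The first expression is bounded in $Y_{-1}$ by $\text{const}\,\|b\|_1\le\text{const}\,\|d\|_2$, and the other two have order 2. As $Y_n$ is dense in $Y_1$, the lemma follows. □

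For $0<r<\infty$, let $R_r(x)=N_r(x)^{-1}:Y_{-1}\to Y_1$. Define $R_\infty(x)f$ to be the vector $y\in\ker W$ such that $\langle Gy,v\rangle=\langle f,v\rangle$ for all $v\in\ker W$. By the coercivity in Lemma 1, these operators exist, are symmetric, and satisfy

$$\|R_r(x)\|\le a\max\{1,r^{-2}\}. \tag{4.3}$$

Completing the square shows that, for every $r\in(0,\infty]$, the inner minimizer and the minimum value are

$$y_r=R_rb,\qquad J_r=\|d\|_0^2-\langle b,R_rb\rangle . \tag{4.4}$$

The formula for a difference of inverses gives

$$R_r(x)-R_r(x')=R_r(x)\big(G(x')-G(x)\big)R_r(x'). \tag{4.5}$$

This holds for $r=\infty$ too, since $R_\infty$ inverts the restriction of the form $G$ to the fixed space $\ker W$. Hence $R_r$ is $C^1$ in $x$ in norm, with $\partial_iR_r=-R_r(\partial_iG)R_r$.

### 4.2 Limiting behavior as $r\uparrow\infty$ and as $r\downarrow0$

We give $(0,\infty]$ its usual topology, in which $[r_0,\infty]$ is compact. For each $x$, the form $(u,v)_x=\langle N_1(x)u,v\rangle$ is an equivalent inner product on $Y_1$. Its norm is written $|\cdot|_x$.

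**Lemma 3**

1. *The map $(x,r,f)\mapsto R_r(x)f$ is continuous from $U\times(0,\infty]\times Y_{-1}$ to $Y_1$.*
2. *As $r\downarrow0$, $r^2R_r(x)f\to0$ in $Y_1$, uniformly on compact subsets of $U\times Y_{-1}$.*

**Proof:** Fix $x$ and let $S=R_1M$. Then

$$(Su,v)_x=\langle Wu,Wv\rangle,\qquad ((I-S)u,v)_x=\langle Au,Av\rangle .$$

So $S$ is self–adjoint for $(\cdot,\cdot)_x$, with $0\le S\le I$, $\ker S=\ker W$ and $\ker(I-S)=\{0\}$. For finite $r$,

$$R_r=\varphi_r(S)R_1,\qquad \varphi_r(t)=\frac1{1-t+r^2t}.$$

1. As $r\uparrow\infty$, $\varphi_r$ decreases on $[0,1]$ to the indicator function of $\{0\}$. By the spectral theorem, $R_rf$ converges to the orthogonal projection of $R_1f$ onto $\ker W$, which is $R_\infty f$. Continuity at finite $r$ is clear. By (4.3) and (4.5), continuity in $(x,f)$ is uniform for $r\ge r_0>0$. Joint continuity follows.

2. As $r\downarrow0$, $r^2\varphi_r$ decreases to the indicator function of $\{1\}$, and $1$ is not an eigenvalue of $S$. Thus $|r^2R_r(x)f|_x$ decreases to zero. For each $r$ this quantity is continuous in $(x,f)$, so Dini's theorem applies. □

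## 5 Analysis of the outer problem

### 5.1 Derivatives

Gradients and Hessians are taken with respect to $x$.

**Theorem 1** *The functions $J_r$, $\nabla J_r$ and $\nabla^2J_r$ exist and are jointly continuous in $(x,d,r)$ on each of the spaces*

$$U\times D_2\times(0,\infty]\qquad\text{and}\qquad U\times D_0\times(0,\infty).$$

*On the second space,*

$$\partial_iJ_r=-r^2\langle L_iy_r,y_r\rangle . \tag{5.1}$$

**Proof:** Let $d\in D_2$ and $r\in(0,\infty]$. Write $y=y_r$ and $f_i=\partial_ib-(\partial_iG)y$. By Lemma 2 and (4.4), $y$ is $C^1$ in $x$ with $\partial_iy=R_rf_i$, and

$$\partial_iJ_r=-2\langle\partial_ib,y\rangle+\langle(\partial_iG)y,y\rangle, \tag{5.2}$$

$$\partial_j\partial_iJ_r=-2\langle\partial_j\partial_ib,y\rangle+\langle(\partial_j\partial_iG)y,y\rangle-2\langle f_i,R_rf_j\rangle . \tag{5.3}$$

By Lemmas 2 and 3, the vectors $y$, $f_i$ and $R_rf_j$ are norm continuous in $(x,d,r)$. The second derivatives of $b$ and $G$ are weakly continuous in $(x,d)$ and locally bounded. This proves the assertion on the first space.

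Still assuming $d\in D_2$, we claim that for finite $r$ we have (5.1) and

$$\partial_j\partial_iJ_r=r^2\langle(\Gamma_jL_i-\partial_jL_i)y,y\rangle-2r^4\langle L_iy,R_rL_jy\rangle . \tag{5.4}$$

Fix $x$. Since $R_r$ is real analytic in $r\in(0,\infty)$, so are the right–hand sides of (5.1)–(5.4). It is therefore enough to prove the claim for $r$ near 1. For such $r$, the map $N_r:Y_2\to Y_0$ is a small perturbation of the isomorphism $N_1$. Hence $y\in Y_2$, and (4.1) applies.

Substituting $b=N_ry$ in (5.2) now gives

$$\partial_iJ_r=-2\langle N_ry,Q_iy\rangle+2\langle Gy,Q_iy\rangle=-2r^2\langle My,Q_iy\rangle=-r^2\langle L_iy,y\rangle .$$

So (5.1) holds for all $x$ and all finite $r$. Next, for $r$ near 1,

$$f_j=Q_j^TN_ry-(\Gamma_jN_r-r^2L_j)y=-N_rQ_jy+r^2L_jy ,$$

whence $\partial_jy=-Q_jy+r^2R_rL_jy$. Differentiating (5.1), and using $2\langle L_iy,Q_jy\rangle=\langle(\Gamma_jL_i)y,y\rangle$, we obtain (5.4).

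The operators $L_i$, $\Gamma_jL_i$ and $\partial_jL_i$ have order 2, and $\|y\|_1\le\text{const}\,\|d\|_0$. Thus (4.4), (5.1) and (5.4) are bounded quadratic forms in $d\in D_0$, uniformly for $(x,r)$ in compact subsets of $U\times(0,\infty)$. If a sequence in $D_2$ converges to $d$ in $D_0$, the corresponding functions $J_r$ and their first two derivatives therefore converge locally uniformly in $(x,r)$.

It follows that $J_r(\cdot,d)$ is $C^2$ and obeys the same formulas. The three functions are continuous in $(x,r)$, and locally Lipschitz in $d\in D_0$ with locally uniform constants. Hence they are jointly continuous. □

### 5.2 Convergence of $J_r/r^2$ to $J_0$

In this subsection the data are $d^*$, and $K'\subset U$ is any compact set on which $J_0$ is defined and continuous.

**Lemma 4** *The map $y_0:K'\to Y_1$ is continuous.*

**Proof:** Let $x_l\to x$ in $K'$, and put $z_l=y_0(x_l)$. Then

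$$|z_l|_{x_l}^2=\|d^*\|_0^2+J_0(x_l)\longrightarrow|y_0(x)|_x^2 .$$

So $z_l$ is bounded in $Y_1$. Since $N_1$ is norm continuous, $|z_l|_x\to|y_0(x)|_x$.

Let $z$ be the weak limit of a subsequence. For $e\in D_2$, Lemma 2 allows us to pass to the limit in $\langle d^*,e\rangle=\langle A(x_l)^Te,z_l\rangle$. This gives $A(x)z=d^*$, so $z=y_0(x)$. Thus $z_l\to y_0(x)$ weakly, and convergence of the norms makes the convergence strong. □

**Theorem 2** *Let $g$ be given by (3.1). As $r\downarrow0$, $r^{-2}J_r(\cdot,d^*)\to J_0$ uniformly on $K'$, and*

$$\left|r^{-2}\nabla J_r(x,d^*)-g(x)\right|\le\eta(r)\sqrt{J_0(x)}\qquad(x\in K'), \tag{5.5}$$

*where $\eta(r)\to0$. In particular, $g$ is continuous on $K'$ and equals $\nabla J_0$ in its interior.*

**Proof:** Since $b=Gy_0$,

$$y_0-y_r=R_r(N_r-G)y_0=r^2R_rW^TWy_0 . \tag{5.6}$$

By Lemma 4 and part 2 of Lemma 3, $y_r\to y_0$ uniformly on $K'$. The first assertion follows from $\|Wy_r\|_0^2\le r^{-2}J_r\le\|Wy_0\|_0^2$.

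By (5.1), (5.6) and the symmetry of $L_i$ and $R_r$,

$$r^{-2}\partial_iJ_r-g_i=\langle L_i(y_0+y_r),\,y_0-y_r\rangle=\big\langle W\,r^2R_rL_i(y_0+y_r),\,Wy_0\big\rangle .$$

Here $\|Wy_0\|_0=\sqrt{J_0}$, and

$$r^2R_rL_i(y_0+y_r)=2r^2R_rL_iy_0+r^2R_rL_i(y_r-y_0).$$

The first term tends to zero in $Y_1$ uniformly on $K'$ by Lemma 3, because $L_iy_0$ is continuous in $x$. The second does so because $\|r^2R_r\|\le a$ for $r\le1$. This proves (5.5). The last assertion follows from the uniform convergence of the functions and their gradients. □

**Corollary 1** *Under (H5) and (H6), there are $r_1>0$ and $c>0$ such that*

$$|\nabla J_r(x,d^*)|\ge c\,r^2|x-x^*|\qquad(x\in K,\ 0<r\le r_1).$$

**Proof:** The nonnegative function $J_0$ vanishes at $x^*$. There are constants $c,c'>0$ such that

$$|\nabla J_0(x)|\ge2c|x-x^*|,\qquad\sqrt{J_0(x)}\le c'|x-x^*|\qquad(x\in K).$$

Near $x^*$ this follows from Taylor's formula and the positive definite Hessian. On the rest of $K$ it follows from (H6), continuity and compactness. Apply (5.5) with $K'=K$, and choose $r_1$ so that $c'\eta(r)\le c$ for $r\le r_1$. □

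### 5.3 The path of minimizers

We can now prove the main theorem. The open ball of radius $\epsilon$ about $x^*$ is denoted by $B_\epsilon$.

**Theorem 3** *Assume (H1)–(H6), and let $r_1$ be as in Corollary 1. Let $\Lambda$ be a compact interval in $(0,\infty]$. If $\infty\notin\Lambda$, put $k=0$. If $\infty\in\Lambda$, put $k=2$ and assume $d^*\in D_2$. Then there are $\epsilon,\delta,C>0$, with $B_\epsilon\subset K$, such that the following hold for all $r\in\Lambda$ and all $d\in D_k$ with $\|d-d^*\|_k<\delta$.*

1. *$J_r(\cdot,d)$ has exactly one minimizer $x_r(d)$ over $K$. It lies in $B_\epsilon$ and satisfies*
$$|x_r(d)-x^*|\le C\|d-d^*\|_0 .$$
2. *The Hessian of $J_r(\cdot,d)$ is positive definite on $B_\epsilon$, and $x_r(d)$ is the only stationary point in $B_\epsilon$.*
3. *If $r\le r_1$, then $x_r(d)$ is the only stationary point in $K$.*
4. *The map $(r,d)\mapsto x_r(d)$ is continuous, with $d$ measured in $D_k$. In particular, if $\Lambda=[r_0,\infty]$, then $x_r(d)\to x_\infty(d)$ as $r\uparrow\infty$.*

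**Proof:** By (H5), $J_r(x^*,d^*)=0$ for every $r$. Let $\rho=\min\{r_1,\min\Lambda\}$. The Hessian of $J_\rho(\cdot,d^*)$ at its minimizer $x^*$ is positive semidefinite, and by Corollary 1 it is nonsingular. The function has no other zero in $K$, since a zero would be a stationary point. Because $J_r$ is nondecreasing in $r\in(0,\infty]$, there is therefore $\mu>0$ with

$$J_r(x,d^*)\ge J_\rho(x,d^*)\ge\mu^2|x-x^*|^2\qquad(x\in K,\ r\in\Lambda). \tag{5.7}$$

In particular, $\nabla^2J_r(x^*,d^*)\ge2\mu^2I$ for all $r\in\Lambda$. By Theorem 1 and the compactness of $\Lambda$, we can choose $\epsilon$ and $\delta$ so that $B_\epsilon\subset K$ and

$$\nabla^2J_r(x,d)\ge\mu^2I\qquad(x\in B_\epsilon,\ \|d-d^*\|_k<\delta,\ r\in\Lambda). \tag{5.8}$$

The number $\sqrt{J_r(x,d)}$ is the distance from $(d,0)$ to the subspace $\{(Ay,rWy):y\in Y_1\}$ or, if $r=\infty$, from $d$ to $A(\ker W)$. It is thus 1–Lipschitz in $d\in D_0$. Let $x$ minimize the continuous function $J_r(\cdot,d)$ over $K$. By (5.7),

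$$\begin{aligned}
\mu|x-x^*|&\le\sqrt{J_r(x,d)}+\|d-d^*\|_0\\
&\le\sqrt{J_r(x^*,d)}+\|d-d^*\|_0\ \le\ 2\|d-d^*\|_0 .
\end{aligned}$$

After decreasing $\delta$, every such minimizer lies in $B_\epsilon$ and so is stationary. By (5.8), the ball contains at most one stationary point. This proves parts 1 and 2, with $C=2/\mu$.

By Corollary 1, $\nabla J_r(x,d^*)\neq0$ on the compact set of pairs $(x,r)$ with $x\in K\setminus B_\epsilon$, $r\in\Lambda$ and $r\le r_1$. By Theorem 1, this remains true with $d$ in place of $d^*$ after a further decrease of $\delta$. This proves part 3.

Finally, let $(r_l,d_l)\to(r,d)$. By the joint continuity of $J$, every limit point of $x_{r_l}(d_l)$ minimizes $J_r(\cdot,d)$ over $K$, and so equals $x_r(d)$. Since $K$ is compact, part 4 follows. □

## 6 Comparison with the existing theory

Taking $\Lambda=\{r_0\}$ with $r_0\le r_1$ in Theorem 3 gives Theorem 21 of [3], with the noise measured in $D_0$. Taking $\Lambda=[r_0,\infty]$ with any $r_0>0$ gives Theorems 23 and 25, with the noise measured in $D_2$. These are the norms used in [3]. The second choice also gives the joint continuity and the strong local minimality announced in Section 5.4 of [3].

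The following hypotheses of [3] have not been needed.

- The range conditions of Theorems 17, 19 and 23 have no counterpart here, and the continuity of $y_0$ is proved in Lemma 4.
- Assumption (B10), that $J_r$ is smooth, is not used. It is asked in [3] whether this follows from the other assumptions. With the conventions of Section 3, Theorem 1 answers the question for two derivatives; we make no claim about higher ones.
- The positive definiteness of $\nabla^2J_\infty(x^*,d^*)$, assumed in Theorem 25, follows from (5.7).
- The data for the path need only belong to $D_2$, rather than to $D_m$ with $m\ge3$.

The conclusion is also stronger in two respects. Each point of the path, including its limit, is the global minimizer over $K$, which is left undecided in Section 7.3 of [3]. The path also stays within $C\|d-d^*\|_0$ of $x^*$, uniformly for $r\ge r_0$.

We do not recover the auxiliary rates $O(r^2)$ and $O(r^{-2})$ for the inner minimizers. By Theorems 6 and 11 of [3], those rates do require range conditions.

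## References

[1] ARAVKIN, A. Y., DRUSVYATSKIY, D., and VAN LEEUWEN, T. [2016]. Efficient quadratic penalization through the partial minimization technique, arXiv:1606.02395.

[2] ENGL, H. W., HANKE, M., and NEUBAUER, A. [1996]. Regularization of Inverse Problems, Kluwer, Dordrecht.

[3] GOCKENBACH, M. S. [1994]. An Abstract Analysis of Differential Semblance Optimization, report dated June 29, 1994, Rice University, Houston.

[4] GOCKENBACH, M. S., SYMES, W. W., and TAPIA, R. A. [1995]. The dual regularization approach to seismic velocity inversion, *Inverse Problems 11*, 501–531.

[5] GOLUB, G. H. and PEREYRA, V. [1973]. The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate, *SIAM J. Numer. Anal. 10*, 413–432.

[6] STOLK, C. C. and SYMES, W. W. [2003]. Smooth objective functionals for seismic velocity inversion, *Inverse Problems 19*, 73–89.

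[7] SYMES, W. W. [1992]. The Plane-Wave Detection Problem, Technical Report 92-22, Department of Computational and Applied Mathematics, Rice University, Houston.

[8] SYMES, W. W. [2021]. Error bounds for extended source inversion applied to an acoustic transmission inverse problem, arXiv:2110.15494.

[9] SYMES, W. W. [2024]. Adaptive waveform inversion for transmitted wave data, arXiv:2402.17696.

[10] SYMES, W. W. and CARAZZONE, J. [1991]. Velocity inversion by differential semblance optimization, *Geophysics 56*, 654–663.
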